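# Cumulants of radial linear statistics at all scales for the 2D Coulomb gas with β ≤ 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-dimensional Coulomb gas of $N$ particles at inverse temperature $0<\beta\le 2$, in a smooth radial potential whose droplet is a disk of positive density. Let $\mathcal L_N=\sum_i f(|\mathbf x_i|)$, where $f$ varies smoothly across an annulus of width $\xi/\sqrt N$. For every $q\ge2$ we prove a two-term expansion of the $q$-th cumulant of $\mathcal L_N$, with error $O(\sqrt N\,\xi^{-2q+\epsilon})$ uniformly in $1\le \xi\le\sqrt N$. At the macroscopic scale this establishes the predicted $N^{2-q}$ boundary formula and gives its first correction. At the microscopic scale it proves the matching conjecture of Le Doussal and Schehr in two dimensions for $\beta\le2$. In the bulk, where the predicted term vanishes for $q\geq3$, the second term gives an explicit amplitude proportional to $1-\beta/4$.

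## 1. Introduction

The two-dimensional Coulomb gas describes the one-component plasma, the Laughlin states of the quantum Hall effect and, at $\beta=2$, the eigenvalues of random normal matrices. Its fluctuations are usually measured through linear statistics $\mathcal L_N=\sum_i f(\mathbf x_i)$. For smooth $f$ these are asymptotically Gaussian at every $\beta$ [6, 7, 8], and the cumulants of order $q\ge3$ measure the deviation from this limit.

For radial $f$, De Bruyne, Le Doussal, Majumdar and Schehr [2] found that these cumulants scale as $N^{2-q}$, with an amplitude fixed by the boundary of the droplet. For disk counting statistics at $\beta=2$ the scale is instead $\sqrt N$ [4, 5]. Le Doussal and Schehr [1] connected the two regimes at $\beta=2$, using functions that vary on the scale $\xi/\sqrt N$. They computed all cumulants as $N\to\infty$ at fixed $\xi$, and recovered the formula of [2] as $\xi\to\infty$. They conjectured that this matching holds for general $\beta$ and in any dimension [1, Remark 7].

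Away from the determinantal point, the formula of [2] is itself a prediction. It is obtained by differentiating the large $N$ limit of the free energy, which requires an exchange of limits. Bourgade, Le Doussal and Schehr [3] recently extended the third and fourth cumulants to non-radial data. They justify the exchange at $\beta=2$ for analytic data and leave general $\beta$ open.

Here we justify this exchange for radial data and all $0<\beta\le2$. The result holds for every cumulant and every scale, and goes one order beyond the prediction. The main step is to follow a circle that encloses a fixed equilibrium charge while the potential is tilted. In the dilated frame of this circle the tilt exerts no force on the circle, and screening then bounds derivatives of every order.

Several ingredients have antecedents.

- The entropy functional in our second term is the known order $N$ term of the free energy [9, 6, 7]. What is new is that it can be differentiated arbitrarily often, at all scales and up to the edge. We obtain it from a Ward identity, as in [9, 18].
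- Deriving correlation inequalities from zero-free polynomials is the method of [11]. A weaker (Lorentzian) property for $\beta\le2$ is used on the line in [12].
- Berman [13] brought complex-geometric positivity to the range $\beta\le2$, and $\bar\partial$ estimates after multiplication by the Vandermonde determinant appear in [14, 15]. We combine this idea with those of Helffer–Sjöstrand [16] and Combes–Thomas [17]. Exponential decay of correlations in a fluid phase of the plasma is proved in [10].

## 2. Model, observables and main results

### 2.1 Model

The positions $\mathbf x_1,\dots,\mathbf x_N\in\mathbb R^2$ have joint density proportional to
$$\prod_{i<j}|\mathbf x_i-\mathbf x_j|^\beta\prod_i e^{-\beta N U(|\mathbf x_i|)},\qquad 0<\beta\le2. \tag{1}$$

**Assumption (U).** The potential $U$ is radial and smooth on $\mathbb R^2$, and $U(r)/\log r\to\infty$. There is $R>0$ such that $RU'(R)=1$, $\Delta U>0$ on $[0,R]$, and $U(r)-U(R)>\log(r/R)$ for $r>R$.

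The droplet is then the disk of radius $R$, with density $\rho_{\rm eq}=\Delta U/2\pi$.

### 2.2 Linear statistics

Let $\mathcal L_N=\sum_i f(|\mathbf x_i|)$, where the real function $f$ may depend on $N$. We write $\langle\mathcal L_N^q\rangle_c$ for its $q$-th cumulant. Fix constants $A_0,A_1,\dots$ and let $1\le\xi\le\sqrt N$.

**Assumption (F).** The function $f$ is radial and smooth on $\mathbb R^2$, with $|D^kf|\le A_k(\sqrt N/\xi)^k$ for $k\ge1$. Its derivative $f'$ vanishes outside a subinterval of $[0,A_0]$ of length at most $A_0\xi/\sqrt N$.

For small $s$ put $U_s=U+sf$, and let $R_s$ be the solution of $R_sU_s'(R_s)=1$ near $R$. Define
$$\mathcal D(s)=\int_0^{R_s}r f'(r)^2\,dr,\qquad \mathcal S(s)=\int_0^{R_s}r\,\Delta U_s\log\Delta U_s\,dr .$$

### 2.3 Main results

**Theorem.** *Assume $0<\beta\le2$, (U) and (F). For every $q\ge2$ and $\epsilon>0$,*
$$\langle\mathcal L_N^q\rangle_c=\frac{(-\partial_s)^{q-2}\mathcal D(0)}{\beta^{q-1}N^{q-2}}-\Big(1-\frac\beta4\Big)\frac{(-\partial_s)^{q}\mathcal S(0)}{\beta^{q}N^{q-1}}+O\big(\sqrt N\,\xi^{-2q+\epsilon}\big).\tag{2}$$
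*The implied constant depends only on $\beta,U,(A_k),q,\epsilon$.*

The two terms are $O(\sqrt N\xi^{3-2q})$ and $O(\sqrt N\xi^{1-2q})$ respectively.

For a fixed smooth $f$ that is constant at large $r$, take $\xi=\sqrt N$. The first term is then the formula of [2], and the error is $O(N^{1/2-q+\epsilon})$. For instance,
$$\langle\mathcal L_N^3\rangle_c=\frac{R\,f'(R)^3}{\beta^2N\,\Delta U(R)}+O(N^{-2}).$$
If $f'$ vanishes near $R$, then $R_s=R$. For $q\ge3$, and at any scale, (2) becomes
$$\langle\mathcal L_N^q\rangle_c=-\Big(1-\frac\beta4\Big)\frac{(q-2)!}{\beta^qN^{q-1}}\int_0^R\frac{(\Delta f)^q}{(\Delta U)^{q-1}}\,r\,dr+O\big(\sqrt N\,\xi^{-2q+\epsilon}\big).\tag{3}$$

The statistics studied in [1] are
$$f(r)=\phi\Big(\frac{(r-\hat r)\sqrt N}{\xi}\Big),\qquad 0<\hat r\le R,\qquad \sigma=\frac1{\xi\sqrt{2\pi\beta\rho_{\rm eq}(\hat r)}}.\tag{4}$$
Put $y_{\max}=+\infty$ if $\hat r<R$, and $y_{\max}=0$ if $\hat r=R$. We write $\partial^{-1}$ for integration from $-\infty$.

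**Corollary.** *Assume $0<\beta\le2$ and (U). Fix $\hat r$ and a smooth $\phi$ with $\phi'$ compactly supported. There is $c>0$ such that, for $q\ge2$, $\epsilon>0$ and $1\le\xi\le c\sqrt N$,*
$$\langle\mathcal L_N^q\rangle_c=\frac{\sqrt N\,\hat r}{\beta\xi}\,\sigma^{2q-4}\Big[a_q-\Big(1-\frac\beta4\Big)\sigma^2b_q+O\Big(\sigma^{3-\epsilon}+\frac{\xi}{\sqrt N}\Big)\Big].\tag{5}$$
*Here, with $\gamma_1=-1$ and $\gamma_j=1/(j(j-1))$ for $j\ge2$,*
$$a_q=\partial^{q-3}\big[\phi'^{\,q}\big](y_{\max}),\qquad b_q=\sum_{j=1}^q\frac{q!\,\gamma_j}{(q-j)!}\,\partial^{q-j-1}\big[\phi''^{\,j}\phi'^{\,q-j}\big](y_{\max}).$$
*In the bulk, $a_q=0$ for $q\ge3$ and $b_q=(q-2)!\int\phi''^{\,q}$.*

The term $a_q$ results from inserting (4) into the macroscopic formula. Thus the upper and lower limits of $\langle\mathcal L_N^q\rangle_c/\sqrt N$ as $N\to\infty$ both have the small $\sigma$ behavior conjectured in [1]. Since (5) is uniform, the same leading formula holds at every intermediate scale.

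**Remark 1.** At $\beta=2$ and $q=2,3$, both terms of (5) agree with the small $\sigma$ expansion of the formula of [1], in the bulk and at the edge. For a check at general $\beta$, take $U=r^2/2$ and $f=r^2$. Then $\mathcal L_N$ has a Gamma law with cumulants $(q-1)!\,(2/\beta N)^q[\beta N^2/4+(1-\beta/4)N]$, which are exactly the two terms of (2).

### 2.4 Outline

Section 3 collects inequalities valid for any number of particles. In Section 4 we expand the mean, bound its derivatives under a tilt, and deduce the Theorem and the Corollary. Two propositions stated in Section 3 are proved in the appendices.

## 3. Inequalities valid for any number of particles

Throughout, $0<\beta\le2$ and $\mathbb R^2=\mathbb C$. We write $L(g)=\sum_ig(z_i)$, and $B(x,\ell)$ for the disk of center $x$ and radius $\ell$. The constants $C,c>0$ never depend on $\xi$ or on the number of particles.

### 3.1 Negative correlations

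A *weight* is an almost everywhere positive function $w$ with all moments finite. Set
$$Z_n(w)=\frac1{n!}\int\prod_{i<j}|z_i-z_j|^\beta\prod_iw(z_i)\,d^2z_i,\qquad w^x=|\cdot-x|^\beta w,\qquad K_n(x;w)=\frac{Z_{n-1}(w^x)}{Z_n(w)}.$$
The $n$-particle gas has density $\rho=\rho_{n,w}=wK_n$. Given a particle at $x$, the other particles have density $\rho^x=\rho_{n-1,w^x}$. The kernel $\Gamma(x,y)=\rho(x)(\rho(y)-\rho^x(y))$ is symmetric, and
$$\int\Gamma(x,y)\,d^2y=\rho(x),\qquad {\rm Cov}(L(f),L(g))=\int fg\rho-\iint\Gamma(x,y)f(x)g(y).\tag{6}$$

**Proposition 1.** *For distinct $z_1,\dots,z_m\in\mathbb C$ and $0\le n\le m$, the polynomial*
$$\mathsf P(t)=\sum_{|S|=n}\ \prod_{a<b\in S}|z_a-z_b|^\beta\prod_{a\in S}t_a$$
*does not vanish when all $t_a$ lie in an open half-plane bounded by a line through $0$.*

The proof is in Appendix A.

**Lemma 2.** *(a) One has $\rho^x\le\rho$, that is, $\Gamma\ge0$. The function $K_n(x;w)$ is non-decreasing in $n$ and non-increasing in $w$.*

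*(b) If $h$ is complex and $|h|\le1$, then $Z_n(e^{-h}w)\ne0$ and $|K_n(x;e^{-h}w)|\le CK_n(x;w)$.*

*Proof.* Extend $Z_n$ to measures, and replace $w$ by $\|w\|_1$ times the empirical measure of independent samples from $w/\|w\|_1$. By the law of large numbers for U-statistics and Vitali's theorem, the holomorphic functions below are locally uniform limits of their discrete versions. By Proposition 1 and Hurwitz's theorem they have no zeros.

(a) Let $x\ne y$. The polynomial
$$Z_n(w+\tau\delta_x+\tau'\delta_y)=p_0+p_1\tau+p_2\tau'+p_3\tau\tau'$$
has no zero with ${\rm Im}\,\tau,{\rm Im}\,\tau'>0$. Solving for $\tau$ gives $p_0p_3\le p_1p_2$, which is $\rho^x(y)\le\rho(y)$. Letting $x\to\infty$ gives monotonicity in $n$. Along a segment of weights, the derivative of $\log K_n(x;w)$ is $\int(\rho^x-\rho)\dot w/w$. This gives monotonicity in $w$.

(b) The function $Z_n(e^{-\zeta h}w+\tau\delta_x)$ has no zero for $|\zeta|<\pi/2$, whether $\tau=0$ or ${\rm Re}\,\tau>0$. Hence $\zeta\mapsto K_n(x;e^{-\zeta h}w)$ is holomorphic with non-negative real part on this disk. It is real at $0$, so the Herglotz representation gives the bound at $\zeta=1$. ∎

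**Lemma 3.** *If $w$ is continuous and $\log w+A|z|^2/4$ is subharmonic on $B(x,1)$, then $\rho(x)\le C(A,\beta)$.*

*Proof.* Let $y_0$ maximize $\rho(y)(1-|y-x|)^2$ on the disk, and put $d=1-|y_0-x|$. The functions
$$\rho\, e^{A|\cdot-y_0|^2/4}\qquad\text{and}\qquad\rho^{y_0}\,|\cdot-y_0|^{-\beta}e^{A|\cdot-y_0|^2/4}$$
are integrals of exponentials of subharmonic functions, so they are subharmonic. On the circle $|y-y_0|=d/2$ we have $\rho^{y_0}\le\rho\le4\rho(y_0)$. The maximum principle gives $\rho^{y_0}\le C\delta^\beta\rho(y_0)$ on $B(y_0,\delta d)$ for $\delta\le1/2$. By the sub-mean inequality for the first function,
$$1\ge\int_{B(y_0,\delta d)}(\rho-\rho^{y_0})\ge\pi\delta^2d^2\rho(y_0)\big(e^{-A/4}-C\delta^\beta\big).$$
A small fixed $\delta$ gives $\rho(x)\le d^2\rho(y_0)\le C$. ∎

### 3.2 Screening and the mean number of particles in a disk

Call $V$ *admissible* if it is smooth and radial with $A^{-1}\le\Delta V\le A$. Take $w=e^{-V}$. Constants may now depend on $A$, and $\rho\le C$ by Lemma 3.

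**Proposition 4.** *For admissible $V$ and $r,d\ge0$,*
$$\int_{|x|<r}\int_{|y|>r+d}\Gamma(x,y)\le C(1+r)e^{-cd}.$$

The proof is in Appendix B.

For $N$ particles, let $\mathcal N_r$ be the number in $B(0,r)$, and define
$$\rho_V=\frac{\Delta V}{2\pi\beta},\qquad m(r)=\frac{rV'(r)}\beta,\qquad M(r)=\langle\mathcal N_r\rangle,\qquad P=M-\min(m,N).$$
Thus $m(r)$ is the mass of $\rho_V$ in $B(0,r)$. The droplet is $\Sigma=B(0,r_*)$, where $m(r_*)=N$ and $r_*\asymp\sqrt N$.

**Lemma 5.** *For admissible $V$, one has $|P(r)|\le Cr\,e^{-c(r-r_*)_+^2}$.*

*Proof.* For $k\ge1$, the function $K_k(z;w)|z|^{-\beta k}$ is radial, subharmonic on $\mathbb C\setminus\{0\}$ and bounded at infinity. It is therefore non-increasing, so
$$\rho_{k,w}(u)\le\rho_{k,w}(r)\exp\Big(-\beta\int_r^u\frac{m(s)-k}{s}\,ds\Big),\qquad u\ge r.\tag{7}$$
If $k\le m(r)$, the right side is at most $Ce^{-c(u-r)^2}$. Taking $k=N$ and $r=r_*$ proves the claim outside the droplet. Taking $k=\min(\lfloor m(r)\rfloor,N)$ and using $\rho\ge\rho_{k,w}$ gives $P(r)\ge-C(1+r)$.

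For the upper bound we may assume $k=\lceil m(r)\rceil<N$. Let $\tilde\rho$ be the density of $N-k$ particles with weight $|z|^{\beta k}w$. Lemma 2(a), applied $k$ times, gives $\tilde\rho\le\rho$. The corresponding function $K$ is radial and subharmonic on $\mathbb C$, hence non-decreasing. As above, $\tilde\rho(u)\le Ce^{-c(r-u)^2}$ for $u\le r$. Therefore $N-M(r)\ge N-k-Cr$, and $P(r)\le C(1+r)$.

Finally, for $r\le1$ both $M$ and $m$ are $O(r^2)$. ∎

**Lemma 6.** *For admissible $V$, one has $\int_{|y|>r}\Gamma(0,y)\,d^2y\le Ce^{-cr}$.*

*Proof.* We may take $r\ge2$. Let $Y=\{|y|>r\}$, $H(x)=\int_Y(\rho-\rho^x)$ and $|x|\le\delta\le1$. Join $w^0$ to $w^x$ by the weights $w^0e^{\tau k}$, where $k=\beta\log(|\cdot-x|/|\cdot|)$ and $0\le\tau\le1$. Their densities are bounded by Lemma 3. By (6), the $\tau$-derivative of the mean number of particles in $Y$ is
$$\int_{y\notin Y}\int_{y'\in Y}\Gamma_\tau(y,y')\big(k(y')-k(y)\big).$$
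Its modulus is at most $C\int_{Y^c}(|k|+\sup_Y|k|)\le C\delta r$. Hence $H(0)\le H(x)+C\delta r$.

Average this against $\rho(x)$ over $B(0,\delta)$, whose mass is at least $c\delta^2\rho(0)$ by the sub-mean inequality. Proposition 4 gives $\rho(0)H(0)\le C\delta^{-2}e^{-cr}+C\delta r$. Choose $\delta=e^{-cr/3}$. ∎

### 3.3 Comparison with a gas centered at a given point

When $\Delta V$ varies slowly, the screening cloud around a particle is nearly isotropic wherever $\rho$ is close to $\rho_V$.

**Lemma 7.** *Let $V$ be admissible with $|\nabla\Delta V|\le A/\xi$ and $\xi\ge1$, and let $x\in\mathbb C$.*

*(a) One has $\rho(x)\le\rho_V(x)+C/\xi$.*

*(b) There is a radial function $k_x\ge0$ with $\int k_x\le1$ such that, for all $\ell\ge1$,*
$$\int\big|\Gamma(x,x+y)-\rho(x)k_x(y)\mathbf 1_{|y|<\ell}\big|\,d^2y\le C\Big(\int_{B(x,\ell)}|\rho-\rho_V|+\frac{\ell^5}\xi+e^{-c\ell}\Big).$$

*Proof.* The formula $V'(r)/r=\int_0^1u\,\Delta V(ur)\,du$ gives $|D^2V|\le C$ and $|D^3V|\le C/\xi$. Hence, for a complex polynomial $p$ of degree at most two,
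$$V(x+y)={\rm Re}\,p(y)+\tfrac14\Delta V(x)|y|^2+E(y),\qquad|E(y)|\le C\min(|y|^3/\xi,|y|^2).$$
The coefficient of $y^2$ in $p$ is bounded.

Write $[y]=(1+|y|^2)^{1/2}$. Let $\Omega$ be the radial function with $\Omega(0)=0$ and $\Delta\Omega=C_1[y]/(\xi+[y])$. For $C_1$ large we have $|E|\le\Omega\le C[y]^3/\xi$, and $e^{|p|-\Omega}$ has Gaussian decay. The potentials
$$W_\tau=\tfrac14\Delta V(x)|y|^2+\tau\Omega,\qquad0\le\tau\le1,$$
satisfy the hypotheses of the lemma with a larger $A$. Let $\nu_\tau$ and $\nu_\tau^0$ be the increasing limits, as $n\to\infty$, of their densities $\rho$ and $\rho^0$.

We first remove the harmonic part. The factor $|1-p/(\beta j)|^{\beta j}$ is a constant times a product of factors $|y-a|^\beta$. It is bounded by $e^{|p|}$ and tends to $e^{-{\rm Re}\,p}$ as $j\to\infty$. By Lemma 2(a) and dominated convergence, any gas with weight $e^{-{\rm Re}\,p-W_1}$ has density at most $\nu_1$. This weight is at most $e^{-V(x+\cdot)}$. Monotonicity of $K$ in the weight, and the same argument with an extra factor $|y|^\beta$, now give
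$$\rho(x+y)\le e^{2\Omega(y)}\nu_1(y),\qquad\rho^x(x+y)\le e^{2\Omega(y)}\nu_1^0(y).\tag{8}$$

(a) Apply the same argument to translates of the quadratic potential $W_0$. Then $p$ is linear and no $\Omega$ is needed, so $\nu_0(y+y')\le\nu_0(y)$ for all $y,y'$. Thus $\nu_0$ is constant, and it equals $\rho_V(x)$ by Lemma 5.

For every $n$, Lemma 6 shows that the density at the origin in the potential $W_\tau$ has $\tau$-derivative $\int\Gamma_\tau(0,y)\Omega(y)\,d^2y\le C/\xi$. Hence $\rho(x)\le\nu_1(0)\le\rho_V(x)+C/\xi$.

(b) Put $k_x=\nu_1-\nu_1^0$. It is radial and non-negative, and $\int k_x\le1$ by Fatou's lemma. Since $\rho(x)\le\nu_1(0)$, letting $n\to\infty$ in Lemma 6 gives
$$\rho(x)\Big(1-\int_{|y|<\ell}k_x\Big)\le Ce^{-c\ell}.\tag{9}$$
We may assume $\ell^3\le\xi$, as the claim is otherwise trivial. For $|y|<\ell$, part (a) applied to $W_1$ gives $\nu_1(y)\le\rho_V(x+y)+C\ell/\xi$. Together with (8), this yields
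$$\Gamma(x,x+y)-\rho(x)k_x(y)\ge-C|\rho-\rho_V|(x+y)-C\ell^3/\xi .$$
This bounds the negative part of the difference in (b), since $\Gamma\ge0$ for $|y|\ge\ell$. The total integral of that difference is bounded by (6) and (9), and (b) follows. ∎

## 4. Formula for the cumulants at large $N$

We work in units of the interparticle distance:
$$z=\sqrt N\,\mathbf x,\qquad V(z)=\beta NU(z/\sqrt N),\qquad h(z)=\xi^2f(z/\sqrt N).$$

First we reduce to admissible $V$. Inequality (7) does not require admissibility, and Lemma 3 bounds the density at the edge. By (U), the probability of finding a particle beyond $|\mathbf x|=R+\delta$ is therefore $O(e^{-cN})$ for each fixed $\delta>0$. Take $\delta$ small, and modify $U$ beyond $R+\delta$ so that $\Delta U$ is smooth, positive and eventually constant. This changes the law by $O(e^{-cN})$ in total variation, and the cumulants by $O(N^qe^{-cN})$.

We may thus assume that $V$ is admissible and that
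$$|D^kV|\le C_k\xi^{2-k}\quad(k\ge2),\qquad|D^kh|\le C_k\xi^{2-k}\quad(k\ge1).\tag{10}$$
Moreover $h'$ is supported in an interval $I\subset[0,C\sqrt N]$ of length at most $C\xi$. For a fixed $t_0>0$, the tilted potentials $V_t=V+th$ with $|t|\le t_0$ satisfy the same assumptions.

### 4.1 The first moment to second order

**Proposition 8.** *With $v=\nabla h/\Delta V$,*
$$\langle L(h)\rangle=\int_\Sigma h\rho_V+\Big(1-\frac\beta4\Big)\int_\Sigma\rho_V\,{\rm div}\,v+O\big(\sqrt N\log^5(2\xi)\big).$$

*Proof.* **Step 1: the Ward identity.** Write $v=zF(|z|)$, so that $F=h'/(\beta m')$, and set
$$J(x)=\int\Gamma(x,y)\,{\rm Re}\frac{v(x)-v(y)}{x-y}\,d^2y.$$
Integration by parts in the Gibbs measure gives
$$\Big\langle L({\rm div}\,v-v\cdot\nabla V)+\beta\sum_{i<j}{\rm Re}\frac{v(z_i)-v(z_j)}{z_i-z_j}\Big\rangle=0 .$$
The two-point density is $\rho\otimes\rho-\Gamma$. By Newton's theorem, the identity becomes
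$$\beta\int F(M-m)\,dM=-\int\rho\,{\rm div}\,v+\frac\beta2\int J.$$
Put $Q=P^2/2-P\,(m-N)_+$. Then $(M-m)\,dM=P\,dm+dQ$, and therefore
$$\langle L(h)\rangle-\int_\Sigma h\rho_V=-\int h'P\,dr=\int\rho\,{\rm div}\,v-\frac\beta2\int J-\beta\int F'Q\,dr.\tag{11}$$

We have $|F'|\le2\|Dv\|_\infty/r$, and $|Q|\le Cr^2$ by Lemma 5. Using $\Gamma\ge0$ and (6), we obtain
$$\Big|\int h'P\,dr\Big|\le C\|Dv\|_\infty\,{\rm area}({\rm supp}\,v).\tag{12}$$
This holds for every smooth radial $h$ with $h'$ compactly supported. For our $h$, (10) gives $|Dv|\le C$ and $|D^2v|\le C/\xi$.

**Step 2: the last term of (11).** In the droplet, $P'\le Cr/\xi$ by Lemma 7(a). Let $d=\min(r,r_*-r)$, suppose $d\ge2$, and put $\lambda=\min(\sqrt\xi,d/2)$. Apply (12) with $h'$ replaced by a non-negative bump of integral one on $[r-\lambda,r]$, and then on $[r,r+\lambda]$. Both averages of $P$ are $O(r/\lambda)$. The one-sided bound on $P'$ then gives $|P(r)|\le Cr(1/\lambda+\lambda/\xi)$. Hence, using Lemma 5 when $d<2$,
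$$P(r)^2\le Cr^2\big(\xi^{-1}+(1+d)^{-2}\big),\qquad r\le r_*.$$
Outside the droplet we use the Gaussian decay in Lemma 5. It follows that $\int|F'Q|\,dr\le C\int_I|Q|\,dr/r\le C\sqrt N$.

**Step 3: the first term.** Put $\ell=C_2\log(2\xi)$ with $C_2$ large, and let $\mathbb A_j=\{z:{\rm dist}(|z|,I)\le j\ell\}$. The area of $\mathbb A_2$ is $O(\xi\sqrt N)$. On $\mathbb A_2\cap\Sigma$, the function $\rho-\rho_V$ is at most $C/\xi$, and its integral is $O(\sqrt N)$ by Lemma 5. Thus
$$\int_{\mathbb A_2\cap\Sigma}|\rho-\rho_V|\le C\sqrt N.\tag{13}$$
The mass of $\rho$ outside $\Sigma$ is also $O(\sqrt N)$. So $\int\rho\,{\rm div}\,v=\int_\Sigma\rho_V\,{\rm div}\,v+O(\sqrt N)$.

**Step 4: the second term.** We integrate $|J-\frac12\rho\,{\rm div}\,v|$ over three regions.

- Outside $\mathbb A_1$, the integral is $O(\sqrt N)$ by Proposition 4.
- On $\{|x|>r_*-\ell\}$, the integrand is $O(\rho)$, so the integral is $O(\ell\sqrt N)$.
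- On the rest of $\mathbb A_1$ we use Lemma 7(b). The average of ${\rm Re}\frac{v(x)-v(y)}{x-y}$ over a circle centered at $x$ of radius at most $\ell$ is $\frac12{\rm div}\,v(x)+O(\ell/\xi)$. So the integrand is at most a constant times the right side of Lemma 7(b). By (13), its integral is $O(\sqrt N(\ell^2+\ell^5+\xi e^{-c\ell}))$.

Thus $\int J=\frac12\int\rho\,{\rm div}\,v+O(\ell^5\sqrt N)$. Inserting the three estimates into (11) proves the proposition. ∎

### 4.2 Derivatives with respect to the tilt

**Lemma 9.** *Let $V$ be admissible, $r>0$ and $k\ge1$. Let $g_1,\dots,g_k$ be real, smooth and radial, with $|g_j|+|\nabla g_j|+|D^2g_j|\le(1+||z|-r|)^p$. Then the joint cumulant satisfies*
$$\big|\langle\mathcal N_r;L(g_1);\dots;L(g_k)\rangle_c\big|\le C_{k,p}(1+r).$$

*Proof.* Expand each $g_j$ in a radial partition of unity subordinate to the annuli $||z|-a|\le1$, $a=0,1,2,\dots$. It suffices to prove the bound $C(1+r)e^{-cd}$ for functions $u_j$ of $C^2$ norm at most one, supported in annuli with indices $a_j$, where $d=\max_j|a_j-r|$. Suppose the maximum is attained at $j=1$.

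Let $\Phi(\zeta_2,\dots,\zeta_k)$ be the covariance of $\mathcal N_r$ and $L(u_1)$ in the complex potential $V+\sum_{j\ge2}\zeta_ju_j$. Up to sign, it is the derivative of $\int u_1\rho$ under a further tilt by $\mathbf 1_{B(0,r)}$. By Lemma 2(b) and Cauchy's estimate, $\Phi$ is holomorphic and $|\Phi|\le C(1+r+d)$ on a fixed polydisk.

For small real $\zeta$ the potential is admissible, so $|\Phi|\le C(1+r)e^{-cd}$ by (6) and Proposition 4. The two-constants theorem, applied in one variable at a time, gives $|\Phi|\le C(1+r)e^{-c'd}$ on a smaller polydisk. The cumulant is $\pm\partial_{\zeta_2}\cdots\partial_{\zeta_k}\Phi(0)$, so Cauchy's estimate finishes the proof. ∎

A subscript $t$ now refers to the potential $V_t$. Define
$$\mathcal E(t)=\langle L(h)\rangle_t-\int_{\Sigma_t}h\rho_{V_t},\qquad \mathcal H(t)=\int_{\Sigma_t}\rho_{V_t}\log\rho_{V_t}.$$

**Proposition 10.** *For every $k\ge0$ and $|t|\le t_0$, one has $|\mathcal E^{(k)}(t)|+|\mathcal H^{(k+1)}(t)|\le C_k\,\xi^2\sqrt N$. Moreover $\mathcal H'(t)=\int_{\Sigma_t}\rho_{V_t}\,{\rm div}(\nabla h/\Delta V_t)$.*

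The essential point is that the power of $\xi$ does not grow with $k$.

*Proof.* Since $V_t$ satisfies the same assumptions as $V$, it suffices to work at $t=0$. All $t$-derivatives below are taken there.

**The moving circle.** For $r>0$ define $r_t$ by $m_t(r_t)=m(r)$, and put $\alpha_t=r_t/r$. Note that $r_t=r$ for $r\notin I$. Write $r_t=r+\lambda y$ with $\lambda=\min(r,\xi)$. The defining equation is
$$\lambda^{-1}\big[(1+\lambda y/r)\,V_t'(r+\lambda y)-V'(r)\big]=0 .$$
At $(t,y)=(0,0)$, the $y$-derivative of the left side is $\Delta V(r)\ge A^{-1}$. All its partial derivatives there are bounded, by (10) together with $|V'(r)|\le Cr$ and $|h'(r)|\le C\lambda$. Implicit differentiation gives, for $j\ge1$,
$$|\partial_t^jr_t|\le C_j\,\xi,\qquad|\partial_t^j\alpha_t|\le C_j\min(1,\xi/r).\tag{14}$$

**The dilated frame.** The law of $\mathcal N_{r_t}$ in the potential $V_t$ equals the law of $\mathcal N_r$ in the potential $\tilde V_t(z)=V_t(\alpha_tz)$. Put $g_j=\partial_t^j\tilde V_t$ for $j\ge1$. Since $r\tilde V_t'(r)=\beta m_t(r_t)$ does not depend on $t$, we have
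$$g_j'(r)=0 .$$
Differentiating $D^2\tilde V_t(z)=\alpha_t^2(D^2V_t)(\alpha_tz)$ and using (10) and (14), we find
$$|D^2g_j(z)|\le C_j\Big(1+\frac{|z|}{\max(r,\xi)}\Big)^j\le C_j'\big(1+||z|-r|\big)^j .$$
So $g_j-g_j(r)$ satisfies the hypothesis of Lemma 9 up to a constant factor.

Each derivative of $M_t(r_t)$ is a finite linear combination of joint cumulants of $\mathcal N_r$ with the $L(g_j)$. These cumulants do not change when constants are subtracted from the $g_j$. Hence
$$|\partial_t^jM_t(r_t)|\le C_j(1+r),\qquad j\ge1.\tag{15}$$

**Conclusion.** The change of variable $r\mapsto r_t$ gives
$$\mathcal E(t)=-\int_Ih'(r_t)\,\partial_rr_t\,\big[M_t(r_t)-\min(m(r),N)\big]dr,\qquad \mathcal H(t)=\int_0^{r_*}\log\rho_{V_t}(r_t)\,dm(r),$$
where $\partial_rr_t=\Delta V(r)/(\alpha_t\Delta V_t(r_t))$. By (10) and (14), the factor $h'(r_t)\partial_rr_t$ and all its $t$-derivatives are $O(\xi)$. By Lemma 5 and (15), the bracket and all its $t$-derivatives are $O(\sqrt N)$. Since $|I|\le C\xi$, this proves the bound on $\mathcal E^{(k)}$.

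The $t$-derivatives of $\log\rho_{V_t}(r_t)$ are bounded and vanish outside $I$, which proves the bound on $\mathcal H^{(k+1)}$. Finally, the map $r\mapsto r_t$ carries $\rho_V$ to $\rho_{V_t}$ and has velocity $-v$. By the continuity equation, $\partial_t[\log\rho_{V_t}(r_t)]={\rm div}\,v$, which gives the formula for $\mathcal H'$. ∎

### 4.3 Proof of the Theorem

Let $G=\mathcal E-(1-\beta/4)\mathcal H'$ on $[-t_0,t_0]$. Proposition 8 applied to $V_t$, together with Proposition 10, gives
$$\|G\|_\infty\le C\sqrt N\log^5(2\xi),\qquad\|G^{(k)}\|_\infty\le C_k\,\xi^2\sqrt N\quad\text{for all }k.$$
The Landau–Kolmogorov inequality on a fixed interval states that, for $j<k$,
$$\|G^{(j)}\|_\infty\le C\big(\|G\|_\infty+\|G\|_\infty^{1-j/k}\|G^{(k)}\|_\infty^{j/k}\big).$$
Taking $j=q-1$ and $k$ large, we get $G^{(q-1)}(0)=O(\sqrt N\xi^\epsilon)$.

It remains to identify the main terms. Put $s=t\xi^2/(\beta N)$, so that $V_t$ corresponds to $U_s$. Then $\mathcal H(t)=N(\mathcal S(s)-\log2\pi)$. Also
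$$\int_{\Sigma_t}h\rho_{V_t}=Nh(r_*(t))-\int_0^{r_*(t)}h'm_t\,dr.$$
When we differentiate, the boundary terms cancel because $m_t(r_*(t))=N$. This leaves
$$\partial_t\int_{\Sigma_t}h\rho_{V_t}=-\frac{\xi^4}{\beta}\mathcal D(s).$$
Substituting into $\langle\mathcal L_N^q\rangle_c=\xi^{-2q}(-\partial_t)^{q-1}\langle L(h)\rangle_t|_{t=0}$ gives (2). ∎

### 4.4 Matching between the scales: proof of the Corollary

Put $\delta=\xi/\sqrt N$. For small $\delta$ the function (4) satisfies (F). Set $r=\hat r+\delta u$ and $s=\tau\delta^2\Delta U(\hat r)$, so that $(\beta N)^{-1}\partial_s=\sigma^2\partial_\tau$.

At the edge, write $R_s=R+\delta u$. The equation for $R_s$, divided by $\delta$, is smooth in $(u,\tau,\delta)$. At $\delta=0$ it reduces to $u+\tau\phi'(u)=0$, and we call its solution near zero $u_\tau$. In the bulk $R_s=R$, and we put $u_\tau=+\infty$.

For bounded $u$ we have $\Delta U_s/\Delta U(\hat r)=1+\tau\phi''(u)+O(\delta)$. Using also $\int_0^{R_s}r\Delta U_s\,dr=1$, we obtain
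$$\mathcal D=\frac{\hat r}\delta\Big[\int_{-\infty}^{u_\tau}\phi'^2\,du+O(\delta)\Big],$$
$$\mathcal S={\rm const}+\delta\hat r\,\Delta U(\hat r)\Big[\int_{-\infty}^{u_\tau}(1+\tau\phi'')\log(1+\tau\phi'')\,du+O(\delta)\Big].$$
By smoothness, the errors remain $O(\delta)$ after differentiation in $\tau$.

To extract the Taylor coefficients, use $(1+x)\log(1+x)=\sum_{j\ge1}\gamma_j(-x)^j$ and Lagrange's inversion formula. As an identity of Taylor series in $\tau$, the latter reads
$$\int_{-\infty}^{u_\tau}g\,du=\sum_{k\ge0}\frac{(-\tau)^k}{k!}\,\partial^{k-1}\big[g\,\phi'^{\,k}\big](y_{\max}).$$
Applying $(-\partial_\tau)^{q-2}$ to the first integral at $\tau=0$ gives $a_q$, and applying $(-\partial_\tau)^q$ to the second gives $b_q$. Since $\sigma\asymp1/\xi$, (2) becomes (5). ∎

## 5. Conclusion

For $0<\beta\le2$, one formula gives the cumulants of smooth radial statistics from the interparticle distance to the size of the droplet. The equilibrium energy gives the leading term, which for $q\ge3$ depends only on the edge. The entropy gives the next term, which is the first contribution of the bulk to these higher cumulants.

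For $\beta<2$ and fixed $\sigma$, we determine the cumulants only up to the error in (5); we have no closed form like the one found in [1] at $\beta=2$. The matching conjecture for $\beta>2$ and in higher dimensions is not settled here, nor are the non-radial formulas of [3] at $\beta\ne2$. The restriction $\beta\le2$ enters through Propositions 1 and 4.

## Appendix A. Proof of Proposition 1

The idea is that a zero of $\mathsf P$ would persist as $\beta$ increases to $2$, where there is none.

At $\beta=2$, the Cauchy–Binet formula gives $\mathsf P=\det\sum_at_ae_ae_a^*$ with $e_a=(1,z_a,\dots,z_a^{n-1})^T$. If all ${\rm Re}\,t_a>0$, this matrix has positive definite Hermitian part, so $\mathsf P\ne0$. Homogeneity gives the other half-planes.

For general $\beta$ we use induction on $m$. The cases $n\in\{0,1,m\}$ are trivial, so let $2\le n<m$. Normalize $z_1=0$ and $z_2=1$, and write $z_{ab}=z_a-z_b$. For $t$ with nonzero entries, let $\theta(t)$ be the opening of the smallest sector containing them. Suppose there is a zero with $\theta<\pi$ at some $\beta_0<2$. Over all such zeros with $\beta\in[\beta_0,2]$, we minimize
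$$\Psi=\theta(t)+\delta(2-\beta)+\varepsilon b(z),\qquad b(z)=\log\Big(1+\sum_{a<a'}\log^2|z_{aa'}|\Big).$$
We choose $\delta>0$, and then $\varepsilon\ll\delta$, so small that $\inf\Psi<\pi$.

**The minimum is attained.** Along a minimizing sequence, $z$ stays in a compact set of configurations of distinct points. Scale $t$ so that its $n$-th largest modulus is one, and pass to a subsequence along which all variables converge. Let $I$ and $O$ be the sets of indices with $t_a\to\infty$ and $t_a\to0$.

After division by $\prod_{a\in I}t_a$, only the terms with $S\supset I$ and $S\cap O=\emptyset$ survive. The limit is a positive multiple of the polynomial of degree $n-|I|$ for the remaining points, with its variables rescaled by positive factors. By induction it cannot vanish unless $I=O=\emptyset$. So there is a minimizer, and it has $\beta<2$ and $0<\theta<\pi$.

**First-order conditions.** At the minimizer write $t_a=e^{x_a+iy_a}$ with $y_a\in[0,\theta]$. By induction, $l_a=t_a\partial_a\mathsf P\ne0$. Replacing $y$ by $(1-\eta)y$ multiplies the opening by $1-\eta$.

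If two of the $l_a$ were linearly independent over $\mathbb R$, we could adjust the two corresponding $x_a$ and keep a zero for small $\eta>0$. This contradicts minimality. So there is $\lambda$ with $|\lambda|=1$ and all $\lambda l_a$ real.

Next, $\kappa=-\lambda\sum_al_ay_a$ is nonzero. Otherwise the holomorphic implicit function theorem would give zeros with opening $(1-\eta)\theta+O(\eta^2)$. Choose the sign of $\lambda$ so that $\kappa>0$. The map $(x_1,\eta)\mapsto\lambda\mathsf P$ has the invertible differential $\lambda l_1\,dx_1+i\kappa\,d\eta$, and the implicit function theorem gives the following rule.

> If a smooth deformation of $(\beta,z,x)$ gives $\lambda\mathsf P=ps^k+o(s^k)$, then the deformed polynomial has a zero with opening $\theta\,(1+s^k\,{\rm Im}\,p/\kappa)+o(s^k)$.

**Second-order condition.** For $g\in\mathbb R^m$ put
$$H(g)={\rm Im}\Big(\lambda\sum_{a\ne b}g_ag_b\,t_at_b\,\partial_a\partial_b\mathsf P\Big).$$
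Apply the rule to $t_a\mapsto t_a(1+sg_a)$ with $k=2$. Minimality gives
$$H(g)\ge0\quad\text{whenever}\quad\sum_al_ag_a=0.\tag{A.1}$$
Also $H(1,\dots,1)=0$, by homogeneity and $\mathsf P=0$.

**Increasing $\beta$.** Let $u_a(\zeta)=1/(\zeta-z_a)$. Choose a measurable $\omega(\zeta)$ with $|\omega|=1$ and ${\rm Re}(\omega\sum_a\lambda l_au_a)=0$. Then $g_a(\zeta)={\rm Re}(\omega u_a)$ satisfies the constraint in (A.1). Define the velocities of the associated quasiconformal deformation [20] by
$$v_a=\int\frac{\omega(\zeta)^2\,z_a(z_a-1)}{(\zeta-z_a)\,\zeta(\zeta-1)}\,d^2\zeta .$$
Then $v_1=v_2=0$. For $a\ne b$, partial fractions and the standard integral of two Cauchy kernels give
$$\frac{v_a-v_b}{z_{ab}}=\int\omega^2(u_au_b-u_1u_2)\,d^2\zeta,\qquad\int(u_a\bar u_b-u_1\bar u_2)\,d^2\zeta=-2\pi\log|z_{ab}|.$$
Both integrals converge absolutely. Splitting the first at $|\zeta|=2\max_c|z_c|$ shows that
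$$\Big|\frac{v_a-v_b}{z_{ab}}\Big|\le C\Big(1+\max_{c\ne d}\big|\log|z_{cd}|\big|\Big).\tag{A.2}$$

Now deform by $\beta(s)=\beta+s$ and $z_a(s)=z_a-sv_a/(2\pi\beta)$. Since $2g_ag_b={\rm Re}(u_a\bar u_b+\omega^2u_au_b)$, we have at $s=0$
$$\frac d{ds}\big[\beta(s)\log|z_{ab}(s)|\big]=-\frac1\pi\int(g_ag_b-g_1g_2)\,d^2\zeta .$$
The term $g_1g_2$ drops out because $H(1,\dots,1)=0$, and (A.1) gives
$${\rm Im}\Big(\lambda\frac{d\mathsf P}{ds}\Big)=-\frac1{2\pi}\int H(g(\zeta))\,d^2\zeta\le0 .$$
By the rule with $k=1$, for small $s>0$ there are zeros with opening at most $\theta+o(s)$. By (A.2), $|db/ds|\le C(m,\beta_0)$. So $\Psi$ decreases by at least $(\delta-C\varepsilon)s+o(s)$, which contradicts minimality. ∎

## Appendix B. Proof of Proposition 4

Let $f,g$ be real, smooth and radial, and suppose their gradients have compact supports at distance $d$ from each other. We show that
$$|{\rm Cov}(L(f),L(g))|\le Ce^{-cd}\,\|\nabla f\|_2\|\nabla g\|_2.\tag{B.1}$$
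For $d\ge3$, Proposition 4 follows from (B.1), (6) and $\Gamma\ge0$, by taking smooth majorants of the two indicator functions that vary on annuli of width one. For $d<3$, we add the mass of $\rho$ in an annulus of width three.

**Regularization.** Let $l_\varepsilon$ be smooth, radial and subharmonic, with $l_\varepsilon(z)=\log|z|$ for $|z|\ge\varepsilon$. Then $l_\varepsilon\ge\log|\cdot|$. On $\mathbb C^n$ put
$$\Lambda=\prod_{i<j}(z_i-z_j),\qquad\psi=\sum_iV(z_i)+(2-\beta)\sum_{i<j}l_\varepsilon(z_i-z_j).$$
As $\varepsilon\to0$, the function $|\Lambda|^2e^{-\psi}$ converges to the Boltzmann weight and is dominated by it. Since $\beta\le2$, the complex Hessian of $\psi$ is at least $(4A)^{-1}$. It is also bounded for fixed $n$ and $\varepsilon$.

We use the following standard facts for such a smooth weight [19]. On $(0,1)$-forms $a=\sum a_i\,d\bar z_i$ in $L^2(e^{-\psi})$, the operator $\Box=\bar\partial\bar\partial^*+\bar\partial^*\bar\partial$ has a bounded inverse. Smooth compactly supported forms are a form core, and the quadratic form is given by the Morrey–Kohn–Hörmander identity. Here that identity reads
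$$\mathcal Q(a,a)=\int\Big(\sum_{i,j}|\bar\partial_ja_i|^2+\frac14\sum_i\Delta V(z_i)|a_i|^2+\sum_{i<j}\omega_{ij}|a_i-a_j|^2\Big)e^{-\psi},$$
where $\omega_{ij}=\frac{2-\beta}4\Delta l_\varepsilon(z_i-z_j)$ is non-negative and vanishes for $|z_i-z_j|>\varepsilon$. Finally, $\bar\partial^*\Box^{-1}\bar\partial u=u-\Pi u$ for $u$ in the domain of $\bar\partial$, where $\Pi$ is the orthogonal projection onto entire functions.

**A covariance formula.** The projection $\Pi$ commutes with permutations and with simultaneous rotations. Since $f$ is radial, $\Pi(\Lambda L(f))$ is antisymmetric, entire and homogeneous of degree $n(n-1)/2$. It is therefore a multiple of $\Lambda$. In the regularized gas this gives
$$\|\Lambda\|^2\,{\rm Cov}(L(f),L(g))=\big(\Lambda\bar\partial L(f),\,a\big),\qquad a=\Box^{-1}\big(\Lambda\bar\partial L(g)\big).\tag{B.2}$$

**Weights that agree on close particles.** Let $\tilde z\in\mathbb C^n$ be the minimizer of
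$$y\mapsto\frac12\sum_i|y_i-z_i|^2+\varepsilon\sum_{i<j}|y_i-y_j|.$$
The map $z\mapsto\tilde z$ is the proximal map of a convex function, so it is $1$-Lipschitz. The optimality condition is $z_i-\tilde z_i=\varepsilon\sum_{k\ne i}e_{ik}$, where $e_{ik}$ is a subgradient of $|\cdot|$ at $\tilde z_i-\tilde z_k$. In particular $|\tilde z_i-z_i|\le n\varepsilon$.

Suppose $\tilde z_i\ne\tilde z_j$. Subtract the conditions for $i$ and $j$, and take the scalar product with $\tilde z_i-\tilde z_j$. Monotonicity of subgradients gives $|z_i-z_j|\ge2\varepsilon$. Thus $\tilde z_i=\tilde z_j$ wherever $\omega_{ij}\ne0$.

**The decay estimate.** Put
$$\gamma=(2A)^{-1/2},\qquad\chi_i=\gamma\min\big(d,{\rm dist}(\tilde z_i,{\rm supp}\nabla g)\big),\qquad b_i=e^{\chi_i}a_i.$$
The $\chi_i$ are bounded and $\gamma$-Lipschitz on $\mathbb C^n$, so $a'=(e^{2\chi_i}a_i)_i$ lies in the form domain. In ${\rm Re}\,\mathcal Q(a,a')$, the pair terms equal $\omega_{ij}|b_i-b_j|^2\ge0$, and the derivative terms equal $|\bar\partial_jb_i|^2-|b_i\bar\partial_j\chi_i|^2$. Hence
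$$\frac1{8A}\|b\|^2=\Big(\frac1{4A}-\frac{\gamma^2}4\Big)\|b\|^2\le{\rm Re}\,\mathcal Q(a,a')\le e^{\gamma n\varepsilon}\,\|\Lambda\bar\partial L(g)\|\,\|b\|.$$
Wherever $\bar\partial f(z_i)\ne0$, we have $\chi_i\ge\gamma(d-n\varepsilon)$. Insert these bounds into (B.2) and let $\varepsilon\to0$ at fixed $n$. This gives
$$|{\rm Cov}(L(f),L(g))|\le8A\,e^{-\gamma d}\Big(\int|\bar\partial f|^2\rho\Big)^{1/2}\Big(\int|\bar\partial g|^2\rho\Big)^{1/2}.$$
Since $\rho\le C$ by Lemma 3, (B.1) follows. ∎
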